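# How Many Variables Does a Posterior Need? A Pebbling Approach to Discrete Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least number of variables with which a given posterior can be defined in SGCL, the probabilistic programming language of Zaiser, Murawski and Ong. This number is the exponent in the cost of their exact inference method. We show that every program of size $s$ can be rewritten with $O(s/\log s)$ variables and that this is optimal. The bounds come from a two-way translation between programs and the pebble game. For a branching process on a graph, the number of variables needed is within one of the pebbling number, even if the rewriting may use conditioning, continuous priors, arbitrary real constants and unlimited space for code. It follows that each additional variable adds expressive power, and that the optimal number is PSPACE-hard to approximate within any additive constant. A single construct is responsible: without compound Poisson sampling, three variables suffice for every discrete output.

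## 1 Introduction

Zaiser, Murawski and Ong [15] perform exact Bayesian inference on programs with infinite support by translating them to probability generating functions (GFs). Their tool Genfer works with Taylor polynomials that have one indeterminate per program variable. They report a running time of $O(sd^{n+3})$ for $s$ statements, $n$ variables and observations summing to $d$. They therefore save variables wherever they can: they reuse dead ones, add in-place statements to the language, and rewrite one benchmark by hand.

This raises a question about the posteriors themselves. *How far can such rewriting go?* A fixed number of variables might conceivably always suffice. A variable can hold an unbounded number, control flow stores any finite amount of information for free, and conditioning subtracts generating functions from one another.

**Contributions** We determine the power of variables in SGCL.

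- (a) Every program of size $s$ can be rewritten with $O(s/\log s)$ variables, and some need $\Omega(s/\log s)$.
- (b) For a branching process on a graph $\Gamma$, the optimum is $\mathrm{peb}(\Gamma)$ or $\mathrm{peb}(\Gamma)+1$. The lower bound applies even to programs that only get each probability right within a constant factor.
- (c) For every $n$, an explicit distribution on $\mathbb N$ needs exactly $n$ variables.
- (d) The optimum is PSPACE-hard to approximate within any additive constant.
- (e) Without $\mathsf{Poisson}(\lambda\cdot X)$, whose GF semantics was introduced in [15], three variables suffice for discrete outputs.

**Related Work** GF inference has since been extended to loops [10] and to a functional language [11], and recast in terms of weighted automata [7]. To our knowledge, no earlier work shows that the number of variables needed is unbounded, or gives a general sublinear upper bound.

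The pebble game goes back to Paterson and Hewitt [12], who used it for lower bounds on programs with *uninterpreted* operations. We use the classical results on the game [4, 5, 9, 13] as black boxes. Once operations have a meaning, pebbling bounds often fail. With subtraction, a constant number of registers evaluates any arithmetic formula [1], and tree evaluation needs much less space than pebbling suggests [6]. Our main task is to show that nothing in SGCL, conditioning included, permits such a shortcut. Brázdil et al. [3] study the space needed to schedule a branching process, but they count individuals rather than variables. Result (e) relies on the theory of positive rational series of Berstel and Soittola [2, 14].

**Limitations** Our results concern expressiveness. The rewritings can greatly enlarge a program, so they need not speed up inference, and the lower bounds do not constrain inference methods whose cost is independent of $n$. They also say nothing about approximation in total variation, where one variable suffices by truncation. We report no experiments.

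## 2 Programs and Variable Complexity

We begin with a saving that reuse of dead variables does not find.

**Example 2.1.** There are $k$ colonies of sizes $A_i\sim\mathsf{Geometric}(p_i)$. Site $j$ receives $B_j\sim\mathsf{Poisson}(\sum_i a_{ij}A_i)$ migrants, and the migrants have $O\sim\mathsf{Poisson}(\sum_j c_jB_j)$ offspring in total. Sampling in this order keeps all $k$ colony sizes alive at once. However, a sum of independent Poisson variables is Poisson, so each $B_j$ can be produced in ***batches***, one per colony. For each $i$, run $A\sim\mathsf{Geometric}(p_i)$, followed for each $j$ by
$$B\sim\mathsf{Poisson}(a_{ij}A);\quad O\mathrel{+\!\sim}\mathsf{Poisson}(c_jB).$$
This uses three variables and never holds the value of any $B_j$.

**Programming constructs** An SGCL program has variables $X_1,\dots,X_n$ with values in $\mathbb R_{\ge0}$, initially $0$, and no loops. Its statements are:

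- $\mathsf{skip}$ and $\mathsf{fail}$;
- assignments $X_k:=\sum_j a_jX_j+c$ with nonnegative real constants;
- sampling $X_k\sim D$, and $X_k\mathrel{+\!\sim}D$, which adds the sample to $X_k$;
- conditionals and observations, whose ***tests*** are $X_k\in A$ for a finite $A\subset\mathbb N$, or $m\sim D$ ("a fresh sample from the discrete distribution $D$ equals $m$").

A distribution with constant parameters is finitely supported on $\mathbb N$, geometric, negative binomial, Poisson, Gamma (including exponential), or uniform on an interval. The compound distributions are $\mathsf{Binomial}(X_j,p)$, $\mathsf{NegBinomial}(X_j,p)$, $\mathsf{Poisson}(\lambda X_j)$ and $\mathsf{Bernoulli}(X_j)$, where $j=k$ is allowed. The first three have GF $\phi(z)^{X_j}$, where $\phi(z)$ is respectively
$$1-p+pz,\qquad \frac{p}{1-(1-p)z},\qquad e^{\lambda(z-1)}.\tag{1}$$
As in Genfer, $\mathrel{+\!\sim}$ and $m\sim D$ do not cost a temporary variable.

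**Restrictions** On a path through the program, a value is ***discrete*** if it is computed from discrete samples by assignments whose coefficients and constants lie in $\mathbb N$. We read the discreteness requirement of [15] syntactically: tested variables and the first arguments of $\mathsf{Binomial}$ and $\mathsf{NegBinomial}$ must be discrete on every path. The argument of $\mathsf{Bernoulli}$ must be at most $1$ almost surely when it is reached, and the evidence must be positive.

**Definition** One variable is designated as the output. The ***variable complexity*** $\mathrm{var}(\nu)$ of a distribution $\nu$ is the least number of variables in a program whose output has posterior $\nu$. The ***size*** of a program is its number of symbols, with each constant counting as one.

## 3 Pebbling Generating Functions

We consider directed acyclic graphs in which every vertex has at most two children. A ***pebbling*** of a vertex $r$ is a sequence of vertex sets $\emptyset=C_0,C_1,\dots,C_T\ni r$ such that $C_t$ contains at most one vertex outside $C_{t-1}$, and all children of that vertex lie in $C_{t-1}$. Its ***length*** is $T$ and its ***cost*** is $\max_t|C_t|$. If $\Gamma$ has a single root $r$, then $\mathrm{peb}(\Gamma)$ is the least cost of pebbling $r$.

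This is the classical game on the reversed graph, except that a pebble may be placed and another removed in the same step. The classical price is therefore $\mathrm{peb}(\Gamma)$ or $\mathrm{peb}(\Gamma)+1$. We use four known facts.

- **(P1)** In a graph with $N$ vertices, every vertex has a pebbling of cost $O(N/\log N)$ [9].
- **(P2)** There are graphs with at most $N$ vertices and $\mathrm{peb}=\Omega(N/\log N)$ [13].
- **(P3)** The pyramid $\Pi_n$ has vertices $(t,i)$ for $1\le i\le t\le n$, where $(t,i)$ has children $(t+1,i)$ and $(t+1,i+1)$ if $t<n$. It satisfies $\mathrm{peb}(\Pi_n)\ge n$ [5].
- **(P4)** For every fixed $K\ge1$, it is PSPACE-hard, given $\Gamma$ and $p$, to distinguish classical price at most $p$ from price at least $p+K$ [4].

### 3.1 Translating pebblings to programs

Pebbling saves space by discarding a value and recomputing it later. A random value cannot be recomputed. But a GF is evaluated from the *end* of the program towards the beginning, and this evaluation is deterministic. Recomputing an argument of the GF corresponds to splitting a population into batches, as in Example 2.1. Thus a pebbling read backwards is a program. Tests need only finitely much information about each batch, and this can be kept in the control flow.

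**Theorem 3.1.** *If $\nu$ is the posterior of a program of size $s$, then $\mathrm{var}(\nu)=O(s/\log s)$.*

The proof is in Appendix B.

### 3.2 Translating programs to pebblings

Call $\Gamma$ ***simple*** if it has a single root $r$, every vertex has zero or two children, and no two inner vertices have the same pair of children. Number its leaves $\ell_1,\dots,\ell_L$.

Consider the following branching process. It starts with $\mathsf{Poisson}(1)$ individuals at $r$. An individual at an inner vertex has $\mathsf{Poisson}(1)$ offspring at each child. An individual at $\ell_i$ contributes $i+\mathsf{Poisson}(L+1-i)$ to the output. All these choices are independent. Let $\nu_\Gamma$ be the law of the total output. Its GF is $G_\Gamma=e^{\zeta_r-1}$, where
$$\zeta_{\ell_i}=x^ie^{(L+1-i)(x-1)},\qquad \zeta_u=e^{\zeta_v+\zeta_w-2}\quad\text{if $u$ has children $v,w$.}\tag{2}$$
With one variable per vertex, this is a program of size $O(|\Gamma|)$.

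**Theorem 3.2.** *Let $\Gamma$ be simple. Then*
$$\mathrm{peb}(\Gamma)\le\mathrm{var}(\nu_\Gamma)\le\mathrm{peb}(\Gamma)+1.$$
*More precisely:*

1. *A pebbling of $r$ of cost $p$ and length $T$ yields a program for $\nu_\Gamma$ with $p+1$ variables, size $O(T)$ and no tests.*
2. *Suppose a program with $n$ variables and size $s$ has a posterior whose GF $G$ is finite on $[1,\infty)$, with $\log G(x)=\Theta(\log G_\Gamma(x))$ as $x\to\infty$. Then $r$ has a pebbling of cost at most $n$ and length $O(s)$.*

Part 1 is proved in Appendix B and part 2 in Appendix C. The hypothesis of part 2 holds whenever all probability masses agree with those of $\nu_\Gamma$ within a constant factor. The two parts also turn time–space trade-offs for pebbling into trade-offs between program size and variables.

The lower bound has two steps. First, we use exponential tilting to show that on each branch of a program, conditioning changes $\log G$ by at most a constant factor, compared with an expression in which nothing cancels. Second, such an expression can grow like $G_\Gamma$ only by rebuilding the nested exponentials (2), and each variable can carry only one of them at a time.

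### 3.3 Consequences

**Corollary 3.3.** *For every $n\ge1$, we have $\mathrm{var}(\nu_{\Pi_n})=n$.*

*Proof.* The lower bound follows from Theorem 3.2 and (P3). For the upper bound, let $\ell_i=(n,i)$ and start with $X_1\sim\mathsf{Poisson}(1)$. For $t=1,\dots,n-1$ and $i=t,\dots,1$, run
$$X_{i+1}\mathrel{+\!\sim}\mathsf{Poisson}(X_i);\quad X_i\sim\mathsf{Poisson}(X_i).$$
Now $X_i$ is the population at $\ell_i$. Run $X_1\mathrel{+\!\sim}\mathsf{Poisson}(nX_1)$, and then, for $i=2,\dots,n$,
$$X_1:=X_1+iX_i;\quad X_1\mathrel{+\!\sim}\mathsf{Poisson}((n+1-i)X_i).$$
The output is $X_1$. ∎

The process on $\Pi_n$ is a branching random walk on $n$ sites. So the obvious program, with one variable per site, is optimal even though only one number is reported.

**Corollary 3.4.** *The largest variable complexity of a posterior defined by a program of size at most $s$ is $\Theta(s/\log s)$. For every fixed $K\ge1$, it is PSPACE-hard, given a program and a number $n$, to distinguish variable complexity at most $n$ from at least $n+K$. This holds already for programs with integer constants and no tests.*

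*Proof.* Any single-rooted $\Gamma$ can be made simple as follows. If $u$ has one child, give it a new leaf as second child. If $u$ has children $v,w$, subdivide $u\to v$ by a new vertex $u'$ and give $u'$ a new leaf as second child. The result $\Gamma'$ has size $O(|\Gamma|)$. It is simple because every inner vertex has a child with no other parent.

A step that pebbles $u$ can be simulated in $\Gamma'$ with one extra pebble, which visits the new leaf and then $u'$, if present. Conversely, a pebbling of $\Gamma'$ becomes one of $\Gamma$ if we ignore the new leaves and read $u'$ as $v$. Theorem 3.2 therefore gives
$$\mathrm{peb}(\Gamma)\le\mathrm{var}(\nu_{\Gamma'})\le\mathrm{peb}(\Gamma)+2.$$
Now apply Theorem 3.1, (P2) and (P4). ∎

## 4 The Role of Compound Poisson Sampling

Binomial and negative binomial sampling also describe branching processes on arbitrary graphs. Nevertheless, they cannot force a program to use many variables.

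**Theorem 4.1.** *Let $\nu$ be the posterior of a program whose output is discrete on every path and whose Poisson distributions all have constant parameters. Then $\mathrm{var}(\nu)\le3$.*

In this fragment, the contribution of one individual and its descendants has a rational GF. Such a function can be rearranged so that all nesting disappears. The proof is in Appendix D.

## 5 Conclusion

The number of variables that an SGCL posterior needs is governed by pebbling, played against the direction of the data flow. Batching realizes every pebbling strategy, and for Poisson branching processes no other construct does better.

**Future work** It would be useful to know when batching pays off in Genfer once the growth in program size is taken into account. We also leave open whether three is optimal in Theorem 4.1, and whether the hierarchy survives if one variable may be subtracted from another.

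## A Details on Conditioning

All three theorems use the following normal form. A ***network*** consists of samples $S_1,\dots,S_q$ drawn in order, an output $O=c_0+\sum_ja_{0j}S_j$, an integer $M\ge1$, and an event $E$ of positive probability. All coefficients are nonnegative. There are two kinds of samples.

- A ***continuous*** sample is independent of the earlier ones. It is Gamma distributed, or has density proportional to $u^\alpha(b-u)^\beta$ on $[a,b]$, where $0\le a<b$ and $\alpha,\beta\in\mathbb N$.
- A ***count*** sample $S_i$ has conditional law $D_i(R_i)$ with GF $\phi_i(z)^{R_i}$, where $R_i=c_i+\sum_{j<i}a_{ij}S_j$. Here $\phi_i$ is one of the functions (1), with $0<p<1$ or $\lambda>0$. Unless $S_i$ is Poisson, $R_i$ involves only count samples and its coefficients and constant lie in $\mathbb N$.

Each count sample is ***pinned*** or ***free***. A pinned sample occurs neither in $O$ nor in any $R_i$, and has a prescribed value $m_i<M$. The event $E$ says that $S_i=m_i$ for all pinned samples and $S_i\ge M$ for all free samples.

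**Lemma A.1.** *The posterior of a program is a finite mixture of laws $\mathbb P(O\in\cdot\mid E)$ of networks. Each network arises from a path of the program in the following sense. Its samples are among those drawn on the path, with uniform densities possibly reweighted. The forms $R_i$ and $O$ are those computed along the path when the values of pinned and omitted samples are replaced by constants.*

*Proof.* Replace degenerate distributions, such as $\mathsf{Binomial}(X_j,1)$, by the values they return. Fix a path that does not fail. Along it, every variable is a nonnegative affine form in the samples drawn so far.

Choose $M\ge2$ larger than all constants in tests and all values of finitely supported constant distributions. Also require $aM>1$ for every nonzero coefficient $a$ in the argument of a Bernoulli distribution. Partition the outcomes into *cells* according to the values $\min(S,M)$ of the discrete samples $S$. In a cell, call $S$ free if this value is $M$, and pinned otherwise.

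Every test has a constant result on a cell, because the tested value is either constant or at least $M$. Keep the cells in which the path is followed with positive probability. On these, the tests can be dropped. Samples from Bernoulli distributions and finitely supported constant distributions are pinned. The latter contribute constant factors to the density, and we omit them.

It remains to remove the Bernoulli samples. The argument $R$ of such a sample contains no free sample, since it would then exceed $1$. So $R=c+\sum_ja_jU_j$ with continuous samples $U_j$ and $a_j>0$. We claim that $R\le1$ on the whole product of their supports.

We prove this by induction along the path. Fix discrete outcomes in the cell that have positive probability. The density of reaching the statement with these outcomes is a product of constants, prior densities, Poisson probabilities and earlier Bernoulli factors. Each factor is positive throughout the interior of the box of continuous values. For an earlier Bernoulli factor, this holds because it is affine, nonnegative on the box by induction, and not identically zero. Since $R\le1$ almost surely, the claim follows.

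Hence each $U_j$ in $R$ is uniform with some upper endpoint $b_j$, and
$$1-R=\Big(1-c-\sum_ja_jb_j\Big)+\sum_ja_j(b_j-U_j)$$
has nonnegative coefficients. So both $R$ and $1-R$ are nonnegative combinations of $1$, $U_j$ and $b_j-U_j$. Expand the product of all Bernoulli factors and absorb each resulting term into the uniform densities. This writes the contribution of the cell as a finite nonnegative combination of measures $\mathbb P(\{O\in\cdot\}\cap E)$. Sum over cells and paths, discard the zero terms, and normalize. ∎

## B Details on the Upper Bounds

*Proof of Theorem 3.1.* Branching on tests $1\sim\mathsf{Bernoulli}(p)$ costs no variable and produces any finite mixture of posteriors. So it suffices to treat one network from Lemma A.1.

**Flow graph.** Take the path from which the network arises. Create a vertex for each initial value, constant, network sample, and result of an assignment or addition, and a final vertex $o$ that copies the output. Draw $u\to v$ if $u$ is read in computing $v$. Values that the network replaces by constants are read from constant vertices. Insert copy vertices so that every vertex has at most two children. The graph has $O(s)$ vertices.

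Its sources are constants and continuous samples. Every other vertex has the value $V_v=\sum_{u\to v}K_{uv}(V_u)$, where $K_{uv}(t)$ is either $at$ or a fresh sample from some $D_i(t)$. In both cases $K_{uv}(t)$ has a GF of the form $\phi_{uv}(z)^t$.

Let $\mathcal A$ consist of $o$ and the count samples. Take $y_v\in(0,1]$ for $v\in\mathcal A$, put $y_v=1$ otherwise, and define $\zeta_u=y_u\prod_{u\to v}\phi_{uv}(\zeta_v)$. Integrating out the vertices in reverse topological order gives
$$\mathbb E\Big[\prod_{v\in\mathcal A}y_v^{V_v}\Big]=\prod_{u\text{ source}}\mathbb E\big[\zeta_u^{V_u}\big].\tag{3}$$

**Batching.** For now, allow an extra accumulator variable $Y_v$ for each $v\in\mathcal A$. Fix a source $u$ and a pebbling $C_0,\dots,C_T$ of $u$ of cost $p$. Assign the vertices of each $C_t$ to distinct work variables among $X_1,\dots,X_p$, so that a vertex keeps its variable while it stays pebbled.

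If step $t$ adds no vertex, let $B_t$ be $\mathsf{skip}$. If it adds $v$ and assigns it to $X_j$, let $B_t$ be the following block.

1. If $v\in\mathcal A$, add $X_j$ to $Y_v$.
2. For each child $w$ that is assigned in $C_{t-1}$ to some $X_k$ with $k\ne j$, add $K_{vw}(X_j)$ to $X_k$.
3. If a child $w$ is assigned in $C_{t-1}$ to $X_j$, overwrite $X_j$ with $K_{vw}(X_j)$. Otherwise set $X_j:=0$.

Suppose the variable of each $v\in C_t$ has value $t_v$ and the other work variables are zero. We claim that $B_t;B_{t-1};\dots;B_1$ adds to the accumulators a vector with GF $\prod_{v\in C_t}\zeta_v^{t_v}$ and leaves all work variables zero.

This is trivial for $t=0$. For $t>0$, only variables assigned to $C_{t-1}$ can be nonzero after $B_t$. By induction, the value $t_v$ of a newly added vertex $v$ contributes the factor
$$y_v^{t_v}\prod_{v\to w}\phi_{vw}(\zeta_w)^{t_v}=\zeta_v^{t_v},$$
and the other factors are unchanged. This proves the claim.

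For each source $u$ in turn, draw $V_u$ into the variable of $u$ and run its blocks $B_T;\dots;B_1$. A reweighted uniform sample needs no further variable. Draw $X\sim\mathsf{Uniform}[a/b,1]$, observe $1\sim\mathsf{Bernoulli}(X)$ exactly $\alpha$ times and $0\sim\mathsf{Bernoulli}(X)$ exactly $\beta$ times, and set $X:=bX$.

By (3), the accumulators end with the joint law of $(V_v)_{v\in\mathcal A}$. Batches of discrete vertices are discrete, so the program is well formed.

**Removing the accumulators.** The event $E$ depends only on the values $\min(Y_v,M)$ for the count samples $v$. Replace each addition of $X_j$ to such a $Y_v$ by a case distinction on $\min(X_j,M)$, and copy the rest of the program into each branch. At the end of a branch the truncated totals are known, and we insert $\mathsf{fail}$ if they violate $E$. Only $Y_o$ and the work variables remain. By (P1), there are $O(s/\log s)$ of them. ∎

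*Proof of Theorem 3.2, part 1.* Apply the batching construction to $\Gamma$, with $V_r\sim\mathsf{Poisson}(1)$, $K_{uv}(t)=\mathsf{Poisson}(t)$ and a single accumulator $O$. Step 1 is omitted at inner vertices. At $\ell_i$ it becomes
$$O:=O+iX_j;\quad O\mathrel{+\!\sim}\mathsf{Poisson}((L+1-i)X_j).$$
The same induction applies, with $\zeta_v$ given by (2). ∎

## C Details on the Lower Bound

All functions in this appendix are functions of $x\in[1,\infty)$. The letters $c,C,\varepsilon$ denote positive constants that may depend on the program but not on $x$.

### C.1 Monomials

***Monomials*** are defined inductively as the functions
$$x^k\exp\Big(\sum_{l}\gamma_l\mu_l\Big),$$
where $k\ge0$ is real, the sum is finite and possibly empty, all $\gamma_l>0$, and the $\mu_l$ are distinct monomials other than $1$. Products and nonnegative powers of monomials are monomials.

*The ratio of two distinct monomials tends to $0$ or $\infty$.* This classical fact [8] follows by induction on the nesting depth. The logarithm of the ratio is a linear combination of $\log x$ and shallower nonconstant monomials. The latter grow at least like a power of $x$, so the fastest term with a nonzero coefficient dominates. The same argument shows that a monomial determines $k$ and the pairs $(\gamma_l,\mu_l)$, and that monomials are linearly independent.

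Say that $\mu$ ***divides*** $\mu'$ if $\mu'/\mu$ is a monomial. Equivalently, the power of $x$ and every coefficient in the exponent are at least as large in $\mu'$ as in $\mu$.

Let $\mathcal T$ be the set of finite positive combinations $z$ of monomials in which one monomial, written $\mathrm{top}(z)$, is divisible by all the others. Write $z^\circ$ for $z$ without its constant term. We have $z=\Theta(\mathrm{top}(z))$, and bounded elements of $\mathcal T$ are constant. The set $\mathcal T$ is closed under the following three operations:
$$\mathrm{top}(zz')=\mathrm{top}(z)\,\mathrm{top}(z'),\quad \mathrm{top}(1-p+pz)=\mathrm{top}(z),\quad \mathrm{top}\big(e^{\lambda(z-1)}\big)=e^{\lambda z^\circ}.\tag{4}$$

### C.2 Growth under conditioning

Fix a network. Read each $\phi_i$ as a power series with values in $(0,\infty]$. Going backwards through the samples, put $z_j=0$ if $S_j$ is pinned, and otherwise
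$$z_j=x^{a_{0j}}\prod_{i>j}f_i^{\,a_{ij}},\qquad\text{where } f_i=\phi_i(z_i).$$
Here $i$ ranges over count samples. Let $Z$ be the sum of the $z_i$ over the free Poisson samples.

**Lemma C.1.** *Suppose $F(x)=\mathbb E[x^O\mathbf 1_E]$ is finite for all $x\ge1$. Then all $f_i$ and all unpinned $z_j$ lie in $\mathcal T$, and $f_i$ is constant if $S_i$ is negative binomial. Moreover,*
$$\varepsilon Z-C\le\log F\le C(1+\log x+Z).$$

*Proof.* Put $g_j=\mathbb E[z_j^{S_j}]$ for continuous samples, and
$$H=x^{c_0}\prod_{i\text{ count}}f_i^{\,c_i}\prod_{j\text{ continuous}}g_j.$$
The functions $H$, $f_i$, $g_j$ and the unpinned $z_j$ are nondecreasing and finite at $1$. They are continuous as maps into $(0,\infty]$, because the geometric and Gamma GFs tend to $\infty$ at their singularities. In particular, each is bounded below by a positive constant.

**Every free sample is visible in $H$.** We claim that for each free $S_i$,
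$$H\ge cf_i^{\,\varepsilon}.\tag{5}$$
Since $\mathbb P(E)>0$, the form $R_i$ is not identically zero. If $c_i>0$, then (5) is immediate. Otherwise $a_{ij}>0$ for some earlier unpinned $S_j$, so $z_j\ge cf_i^{\,a_{ij}}$. If $S_j$ is continuous, then $H\ge cg_j\ge c'z_j^{\varepsilon}$. If $S_j$ is free, then $f_j\ge\phi_j'(0)z_j$, and (5) holds for $j$ by induction. This proves the claim. Consequently, all the functions above are finite wherever $H$ is.

**Tilting.** Let $H(x)<\infty$. With the convention $0^0=1$, the definition of the $z_j$ gives
$$x^O\,\mathbf 1[\text{all pinned samples are }0]=H(x)\prod_{i\text{ count}}\frac{z_i^{S_i}}{f_i^{R_i}}\prod_{j\text{ continuous}}\frac{z_j^{S_j}}{g_j}.$$
Each fraction has conditional expectation $1$ given the earlier samples. So the product of the fractions is the density of a probability measure $\mathbb P_x$. Under $\mathbb P_x$, a continuous sample has its density tilted by $z_j^{S_j}$, and a free sample has conditional law
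$$\mathsf{Binomial}\Big(R_i,\frac{pz_i}{1-p+pz_i}\Big),\quad\mathsf{NegBinomial}\big(R_i,1-(1-p)z_i\big)\quad\text{or}\quad\mathsf{Poisson}(\lambda z_iR_i).\tag{6}$$

For a pinned sample, let $w_i(R)=\mathbb P[D_i(R)=m_i]/\mathbb P[D_i(R)=0]$. This is a constant multiple of $\binom R{m_i}$, $\binom{R+m_i-1}{m_i}$ or $R^{m_i}$. It is nonnegative and nondecreasing on the admissible values of $R$. Given the unpinned samples, the pinned ones are independent with laws $D_i(R_i)$. Therefore
$$F(x)=H(x)\,\mathbb E_x[W],\qquad W=\prod_{i\text{ pinned}}w_i(R_i)\prod_{i\text{ free}}\mathbf 1[S_i\ge M].\tag{7}$$

**Lower bound.** The laws (6) and the tilted continuous laws are stochastically increasing in $z_i$ and $R_i$. Coupling the samples one after another, we can make every sample under $\mathbb P_x$ at least as large as under $\mathbb P_1$. As $W$ is nondecreasing in the samples,
$$\mathbb E_x[W]\ge\mathbb E_1[W]=\mathbb P(E)/H(1)>0.$$
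So $F\ge cH$ wherever $H$ is finite. Since $F$ is locally bounded and $H$ is continuous into $(0,\infty]$, it follows that $H$ is finite everywhere. Applying (5) to the free Poisson samples gives $\log F\ge\varepsilon Z-C$.

**Membership in $\mathcal T$.** We use backward induction. Suppose the later $f_i$ lie in $\mathcal T$ and are constant in the negative binomial case. For a binomial sample, the exponent $a_{ij}$ lies in $\mathbb N$. For any other sample, $f_i$ is a multiple of a single monomial. Hence $z_j\in\mathcal T$ if $S_j$ is unpinned.

If $S_j$ is a free binomial or Poisson sample, (4) gives $f_j\in\mathcal T$. If it is a free negative binomial sample or a Gamma sample, finiteness of $f_j$ or $g_j$ forces $z_j$ to be bounded, hence constant. If it is pinned, $f_j$ is a positive constant.

**Upper bound.** Let $\Lambda=1+\log x+Z$. We have $\log f_i\le\lambda z_i$ for Poisson samples, $f_i\le1+z_i$ for binomial samples, and $g_j\le(1+z_j)^b$ for bounded continuous samples. The remaining $f_i$ and $g_j$ are constant. By backward induction, all $z_j,f_i,g_j$ are at most $e^{C\Lambda}$, and so is $H$.

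Choose $K\in\mathbb N$ with $W\le C(1+\sum_jS_j)^K$. Under $\mathbb P_x$, the continuous samples have bounded $K$-th moments. By (6) and the constancy of $z_i$ in the negative binomial case, each free sample satisfies
$$\mathbb E_x\big[(1+S_i)^K\mid S_1,\dots,S_{i-1}\big]\le C(1+z_i)^K(1+R_i)^K.$$
Forward induction gives $\mathbb E_x[W]\le e^{C\Lambda}$, and (7) completes the proof. ∎

### C.3 Proof of Theorem 3.2, part 2

**Vertex monomials.** By (2), each $\zeta_v$ is a positive multiple of a monomial $\mu_v$. We have $\mu_{\ell_i}=x^ie^{(L+1-i)x}$. If $u$ has children $v,w$, then $\mu_u=\exp(\kappa\mu_v+\kappa'\mu_w)$ for some $\kappa,\kappa'>0$. We claim:
$$\mu_v\text{ does not divide }\mu_w\text{ if }v\ne w.\tag{8}$$
For two leaves, $i$ and $L+1-i$ vary in opposite directions. A leaf monomial contains a positive power of $x$, which an inner monomial lacks. The exponent of an inner monomial contains a monomial other than $x$, which that of a leaf lacks. For two inner vertices, use induction on the larger height. Distinct children then have distinct monomials, so divisibility would force equal pairs of children. This is impossible in a simple graph.

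**The root monomial occurs.** By Lemma A.1, $G$ is a finite positive combination of functions $F$ as in Lemma C.1. Hence $\log G=\max_F\log F+O(1)$. By assumption $\log G=\Theta(\mu_r)$, and clearly $\log x=o(\mu_r)$.

The lower bound in Lemma C.1 shows that $z_i=O(\mu_r)$ for every free Poisson sample in every network. The upper bound shows that these $z_i$ are not all $o(\mu_r)$. So some network has a free Poisson sample with $\mathrm{top}(z_i)=\mu_r$. Fix this network and its path.

**Walking backwards.** At any point of the path, the output and the arguments $R_i$ of later count samples are affine forms in the current variables and the later samples. Let $b_{0k}$ and $b_{ik}$ be the coefficients of $X_k$ in these forms, and put
$$\tau_k=x^{b_{0k}}\prod_{i\text{ later}}\mathrm{top}(f_i)^{b_{ik}}.$$
At the end of the path, $\tau_k=x$ for the output variable and $\tau_k=1$ for the others. Immediately after a free sample $S_i$ is stored in or added to $X_k$, we have $\tau_k=\mathrm{top}(z_i)$. A sample drawn by a test is not stored, so its $z_i$ is constant. Thus some $\tau_k$ equals $\mu_r$ at some point.

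Passing backwards over a statement has the following effect.

- For $X_k:=\sum_ja_jX_j+c$, set $\tau_j\leftarrow\tau_j\tau_k^{a_j}$ for each $j\ne k$ with $a_j>0$. Then set $\tau_k\leftarrow\tau_k^{a_k}$.
- For a count sample $S_i$ with argument $X_j$ that overwrites $X_j$, set $\tau_j\leftarrow\mathrm{top}(f_i)$.
- For any other count sample $S_i$ with argument $X_j$, set $\tau_j\leftarrow\tau_j\,\mathrm{top}(f_i)$. If it overwrites $X_k$, then set $\tau_k\leftarrow1$.
- Every other statement changes nothing or sets one $\tau_k$ to $1$.

By Lemma C.1 and (4), the walk is therefore a sequence of $O(s)$ updates of a single entry. Each has the form $\tau_j\leftarrow\sigma$ or $\tau_j\leftarrow\tau_j\sigma$, where for some $k$,
$$\sigma=\tau_k^{\,a}\ \ (a\ge0)\qquad\text{or}\qquad\sigma=e^{\lambda z^\circ}\ \ \text{with }z\in\mathcal T,\ \mathrm{top}(z)=\tau_k.\tag{9}$$

**Labels.** We label some monomials with vertices. For all $a,b>0$:

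- (L1) $\mu_\ell$ has label $\ell$ if $\ell$ is a leaf;
- (L2) $\exp(a\mu_v)$ has label $v$;
- (L3) $\exp(a\mu_v+b\mu_w)$ has label $u$ if $u$ has children $v,w$.

No monomial has two labels, by uniqueness of representations, (8) and simplicity. Each $\mu_v$ has label $v$.

Let $C_t$ be the set of labels of $\tau_1,\dots,\tau_n$ after $t$ updates. Then $C_0=\emptyset$ and $|C_t|\le n$. Each update adds at most one vertex, and some $C_t$ contains $r$. It remains to check that the children of a newly added vertex lie in $C_{t-1}$.

First we show that *if $\sigma$ in (9) has the form (L2) or (L3), then $\tau_k$ has the same label.* This is clear for $\sigma=\tau_k^a$. If $\sigma=e^{\lambda z^\circ}$, then the nonconstant monomials of $z$ are $\mu_v$ alone in case (L2), and $\mu_v,\mu_w$ in case (L3). One of them is $\mathrm{top}(z)$, so (8) excludes case (L3). Hence $\tau_k=\mu_v$, which has label $v$.

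Now consider the new value of $\tau_j$. If it has the form (L1), its label is a leaf and there is nothing to check. Suppose it has the form (L2) or (L3). Exponents add without cancellation, so each of its at most two factors is $1$ or has one of these two forms. We have just seen that the labels of these factors lie in $C_{t-1}$. There are two possibilities.

- One factor has the same label as the product. Then no vertex is added.
- The factors are $\exp(a\mu_v)$ and $\exp(b\mu_w)$, and the product is labelled by the vertex whose children are $v$ and $w$. Both children lie in $C_{t-1}$.

So $(C_t)$, stopped when it first contains $r$, is a pebbling of cost at most $n$ and length $O(s)$. ∎

## D Details on the Three-Variable Fragment

Call a power series ***basic*** if it equals $cx^k\prod_l(1-h_l(x))^{-1}$, where $c>0$, $k\in\mathbb N$, and the $h_l$ are finitely many nonzero polynomials with nonnegative coefficients and $h_l(0)=0$. Let $\mathcal B$ be the set of finite sums of basic series.

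*Proof of Theorem 4.1.* As in Appendix B, it suffices to treat one network. Its continuous samples occur neither in $O$ nor in any $R_i$, so we drop them.

**Families.** Regard $S_j$ as a number of individuals of kind $j$. Each contributes $a_{0j}\in\mathbb N$ to the output and independently has $D_i(a_{ij})$ children of each kind $i$. One additional ancestor contributes $c_0$ and has $D_i(c_i)$ children of each non-Poisson kind $i$. Individuals of a Poisson kind have no parents, and their number is Poisson with constant mean.

The *signature* of a set of individuals records the number of each kind, truncated at $M$. The event $E$ depends only on the signature of the whole population.

A *family*, meaning an individual together with its descendants, can be generated depth-first by a finite Markov chain. Indeed, the depth is bounded, and geometric numbers of children can be produced by repeated coin tosses. The chain can keep the signature in its state and emit the output one unit at a time. So the probability of a fixed signature together with output $k$ has the form $\alpha A^k\beta$, with nonnegative vectors $\alpha,\beta$ and a nonnegative matrix $A$.

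By Lemma D.1 below, the joint law of a family's signature and output is a finite mixture. Each component has a fixed signature and an output GF
$$x^k\prod_l\frac{1-h_l(1)}{1-h_l(x)}.\tag{10}$$
Here $h_l(1)<1$ because the series converge at $1$.

**The program.** We use variables $O,N,Y$. For the ancestor, choose a component by random branching and set $N:=1$. For each Poisson kind, the numbers of families in the various components are independent Poisson variables, which we draw into $N$ one after another.

Each time $N$ is set, we add $N$ independent samples from (10) to $O$ as follows. Run $O:=O+kN$. For each $h=h_l$, draw $Y\sim\mathsf{NegBinomial}(N,1-h(1))$, and for $e=1,\dots,\deg h$ run
$$O:=O+Y;\quad Y\sim\mathsf{Binomial}(Y,\eta_{e+1}/\eta_e),$$
where $\eta_e$ is the sum of the coefficients of $h$ in degrees at least $e$. Each of the initial $Y$ units contributes an amount with GF $h(x)/h(1)$. So the total has GF $\big((1-h(1))/(1-h(x))\big)^N$, as required.

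The signature of these $N$ families depends only on $\min(N,M)$. As in Appendix B, we record it in the control flow and fail at the end unless $E$ holds. ∎

The following lemma is a version of Soittola's theorem [14] for real coefficients. We include a proof to obtain the precise form used above.

**Lemma D.1.** *If $a_k=\alpha A^k\beta$ with nonnegative $\alpha,A,\beta$, then $\sum_ka_kx^k\in\mathcal B$.*

*Proof.* The set $\mathcal B$ is closed under sums, products, and the substitutions $x\mapsto\rho x$ for $\rho>0$ and $x\mapsto x^p$ for integers $p\ge1$. In particular, we may discard finitely many initial terms of a nonnegative sequence.

By Berstel's theorem [2, Chapter 8], there is a $p\ge1$ such that each subsequence $(a_{pk+r})_k$ is eventually zero or has a unique characteristic root of maximal modulus, which is positive. After passing to such a subsequence and rescaling, we may assume that
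$$a_k=P(k)+\sum_\omega P_\omega(k)\,\omega^k,$$
with polynomials $P,P_\omega$, finitely many $\omega$ satisfying $0<|\omega|<1$, and $P$ having positive leading coefficient.

If $\deg P>0$, then the differences $a_k-a_{k-1}$ are eventually positive and have the same form with smaller $\deg P$. Since $(1-x)^{-1}\in\mathcal B$, induction reduces the claim to the case $P=c>0$.

For each $\omega$, there are arbitrarily large $e,e'$ with $\arg\omega^{-e}\in[0,\pi/3]$ and $\arg\omega^{-e'}\in[-\pi/3,0]$. Then $1=\gamma\omega^{-e}+\gamma'\omega^{-e'}$ for some $\gamma,\gamma'\ge0$. Taking real parts gives $\gamma\le2|\omega|^e$ and $\gamma'\le2|\omega|^{e'}$. So $h_\omega=\gamma x^e+\gamma'x^{e'}$ satisfies $h_\omega(1/\omega)=1$, and $h_\omega(1)$ can be made arbitrarily small.

Choose these polynomials so that the nonconstant coefficients of $Q=\prod_\omega(1-h_\omega)^{\deg P_\omega+1}$ have total absolute value at most $1/2$. For every $t$,
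$$Q(x)\sum_ka_{t+k}x^k=\frac{c\,Q(x)}{1-x}+R_t(x),$$
where $R_t$ is a polynomial of degree less than $\deg Q$ whose coefficients tend to $0$ as $t\to\infty$. The coefficients of $cQ/(1-x)$ are at least $c/2$ and eventually constant. For large $t$, the right-hand side therefore has positive, eventually constant coefficients, so it lies in $\mathcal B$. Multiplying by $1/Q\in\mathcal B$ proves the lemma. ∎
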